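# Asynchronous Byzantine Consensus with the MW-MSR Algorithm: A Short Proof and a Corrected Graph Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multi-hop weighted mean subsequence reduced (MW-MSR) algorithm under $f$-local Byzantine attacks, with bounded delays and bounded times between updates. A theorem of Yuan and Ishii states that it achieves consensus if and only if the network is $(f+1)$-strictly robust with $l$ hops. We give a short convergence proof in which one extremal choice of a subsequence replaces the usual propagation estimates. The proof shows that, for all $f$ and $l$, consensus is equivalent to the $f$-local form of a cut condition of Su and Vaidya. Hence strict robustness is always sufficient. It is also necessary if $f\le1$, if $l\le3$, or if the relay range is unrestricted. For every $f\ge2$ and $l\ge4$, we construct a directed graph on which the published necessity claim fails.

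## 1 Introduction

In approximate Byzantine consensus, normal agents must approach a common value while some of their peers send arbitrary data (Dolev et al., 1986). Mean subsequence reduced (MSR) algorithms do this by discarding extreme values before averaging. For one-hop communication, the networks on which they succeed were characterized by Vaidya et al. (2012) and LeBlanc et al. (2013). Su and Vaidya (2017) allowed relays over $l$ hops. For synchronous updates and at most $f$ adversaries in total, they obtained an exact condition in terms of vertex cuts.

Yuan and Ishii (2024) treated asynchronous updates with delays, allowing $f$ adversaries in each $l$-hop neighborhood. Their main theorem states that the MW-MSR algorithm succeeds exactly on the $(f+1)$-strictly robust graphs with $l$ hops, a class defined by counting independent paths. Their convergence proof follows two sets of nearly extreme nodes through time. It removes one node at a time while controlling a recursive sequence of thresholds.

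This paper makes two contributions. The main one is a proof that needs no such process. We choose a sequence of times along which as many nodes as possible tend to the two extreme limits. Maximality keeps every other node away from each limit. The nodes approaching a limit must then discard everything they receive over normal paths from outside their group, which the graph condition forbids unless the limits coincide. The complete sufficiency proof is in Section 5.1. It uses only the definitions in Sections 2 and 3 and the one-line implication (1).

Second, we settle the necessity half. As published, that half is false in general, because Menger's theorem fails for paths of bounded length (Lovász et al., 1978). We prove it for every pair $(f,l)$ for which it is true and give a counterexample for every other pair. With cuts in place of independent paths, the equivalence holds for all $f$ and $l$. Table 1 summarizes the results.

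**Table 1.** Conditions for the MW-MSR algorithm on directed graphs, under $f$-local Byzantine attacks and Assumption 1. Here $l^*$ is the length of a longest path in the graph.

| Parameters | Cut condition | $(f+1)$-strict robustness with $l$ hops |
|---|---|---|
| $f\le1$, or $l\le3$, or $l\ge l^*$ | necessary and sufficient | necessary and sufficient |
| $f\ge2$ and $4\le l<l^*$ | necessary and sufficient | sufficient, not necessary in general |

Section 2 describes the model, and Section 3 the two graph conditions. Section 4 proves necessity using synchronous executions. Section 5 proves the main theorem and compares the proof with earlier ones. Section 6 gives the counterexample, and Section 7 concludes.

## 2 Preliminaries and Problem Setting

The model is that of Yuan and Ishii (2024).

### 2.1 Network Model and Message Paths

Fix a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ and integers $f\ge0$ and $l\ge1$. A path has distinct nodes and at least one edge. It is *short* if it has at most $l$ edges. Let $\mathcal N_i^{l-}$ be the set of sources of short paths to node $i$.

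Consider a family of paths ending at $i$. The paths are *independent* if no two of them share a node other than $i$. A *cover* of the family is a subset of $\mathcal V\setminus\{i\}$ that meets every path in it.

States are relayed along all short paths. A message consists of a real value and the path it followed. A cover of a set of messages means a cover of their paths.

### 2.2 Threat Model and Timing

The nodes are divided into a set $\mathcal A$ of adversaries and a nonempty set $\mathcal N=\mathcal V\setminus\mathcal A$ of normal nodes. The set $\mathcal A$ is *$f$-local* if $|\mathcal A\cap\mathcal N_i^{l-}|\le f$ for all $i\in\mathcal N$. A path is *normal* if all its nodes are normal.

The adversaries are Byzantine. They may withhold or alter any value that they send or relay, separately for each neighbor, but they cannot alter paths.

Each normal node $i$ has a state $x_i[k]\in\mathbb R$ and keeps the latest message received on each short path. At each time $k\ge0$, it either updates or leaves its state unchanged.

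**Assumption 1.** There are integers $\tau\ge0$ and $\theta\ge1$ with the following properties.

1. The value held at time $k$ for a normal short path with source $j$ is $x_j[k-d]$ for some $0\le d\le\tau$. It may be missing only if $k<\tau$.
2. Every normal node updates at least once in any $\theta$ consecutive steps.

The states at times $-\tau,\dots,-1$ are arbitrary prescribed numbers. Yuan and Ishii (2024) take them to be zero. The second property is implicit in that paper, where a node transmits only when it updates and must be heard every $\tau$ steps. It is explicit in Yuan and Ishii (2022b).

### 2.3 Resilient Consensus and the Algorithm

The algorithm is due to Yuan and Ishii (2022a) and builds on the message covers of Su and Vaidya (2017).

**Algorithm 1 (MW-MSR).** A normal node $i$ that updates at time $k$ does the following, breaking ties arbitrarily.

1. List the messages with values above $x_i[k]$ in decreasing order. Discard the longest initial segment that has a cover of size at most $f$.
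2. List the messages with values below $x_i[k]$ in increasing order. Discard the longest initial segment that has a cover of size at most $f$.
3. Let $x_i[k+1]$ be the mean of $x_i[k]$ and the values not discarded.

We call the values averaged in step 3 *retained*. If $i$ does not update, we regard $x_i[k]$ as its only retained value. Thus $x_i[k+1]$ is always the mean of at most $W$ retained values, one of which is $x_i[k]$. Here $W$ is one plus the number of short paths in $\mathcal G$.

Let $\overline x[k]$ and $\underline x[k]$ be the maximum and minimum of $x_j[k-d]$ over $j\in\mathcal N$ and $0\le d\le\tau$.

**Definition 1.** The algorithm achieves *resilient asymptotic consensus* if the following hold for every $f$-local set $\mathcal A$, all adversarial behaviors, all initial states, and all timings allowed by Assumption 1.

1. *Safety:* every normal state stays in $\mathcal S_\tau=[\underline x[0],\overline x[0]]$.
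2. *Agreement:* the normal states converge to a common limit.

## 3 Graph Conditions with Multi-hop Communication

We recall the condition of Yuan and Ishii (2024) and then state its counterpart for cuts.

### 3.1 The Notion of Strict Robustness

**Definition 2.** The graph $\mathcal G$ is *$(f+1)$-strictly robust with $l$ hops* if the following holds for every $f$-local set $\mathcal A$ and all disjoint nonempty sets $S_1,S_2\subseteq\mathcal N$. For some $a\in\{1,2\}$, there are $f+1$ independent normal short paths from $\mathcal N\setminus S_a$ to some node of $S_a$.

Since $f$ and $l$ are fixed, we simply say *strictly robust*.

### 3.2 The Notion of Closed Sets

**Definition 3.** Given $\mathcal A$, a set $S\subseteq\mathcal N$ is *closed* if, for each $i\in S$, the normal short paths from $\mathcal N\setminus S$ to $i$ have a cover of size at most $f$. The graph satisfies the *cut condition* if, for every $f$-local set $\mathcal A$, any two nonempty closed sets intersect.

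This is Condition NC of Su and Vaidya (2017), with $f$-local sets in place of sets of size at most $f$. Since $f$ nodes cannot cover $f+1$ independent paths,

$$
\text{strict robustness}\ \Longrightarrow\ \text{the cut condition}. \tag{1}
$$

## 4 Necessity under Synchronous Updates

Two disjoint closed sets can be held at different values forever. The attack below adapts the standard one (Vaidya et al., 2012; Su and Vaidya, 2017).

**Proposition 1.** If the cut condition fails, then agreement fails in some execution with an $f$-local adversary set, no delays, and updates at every step.

*Proof.* Take an $f$-local set $\mathcal A$ with disjoint nonempty closed sets $S_0$ and $S_1$. Start the nodes of $S_1$ at $1$ and all other normal nodes at $0$. Each adversary writes $1$ in every message that it hands to a node of $S_1$, and $0$ in every other message.

Let $a\in\{0,1\}$, and suppose that all nodes of $S_a$ have state $a$ at time $k$. Consider a message that reaches $i\in S_a$ with a value other than $a$. If its path is normal, its source lies outside $S_a$. Otherwise, the node following the last adversary on the path lies outside $S_a$. In both cases the path ends with a normal short path from $\mathcal N\setminus S_a$ to $i$.

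Since $S_a$ is closed, these messages together have a cover of size at most $f$. They are all discarded, so $x_i[k+1]=a$. By induction, $S_0$ stays at $0$ and $S_1$ stays at $1$. $\blacksquare$

### 4.1 Relation between the Graph Conditions

To obtain necessity of strict robustness, we need the converse of (1). We use Menger's theorem (Menger, 1927) in the following form. In a finite directed graph with a node set $X$ and a node $i\notin X$, the maximum number of independent paths from $X$ to $i$ equals the minimum size of a cover of all paths from $X$ to $i$. The case $l\le3$ below is a directed version of a result of Lovász et al. (1978).

**Proposition 2.** If $f\le1$, or $l\le3$, or $l\ge l^*$, then the cut condition implies strict robustness.

*Proof.* Fix $\mathcal A$ and work in the subgraph induced by $\mathcal N$. It suffices to show that if $S$ is not closed, then some node of $S$ is the end of $f+1$ independent short paths from $X=\mathcal N\setminus S$. Choose $i\in S$ whose short paths from $X$ have no cover of size at most $f$.

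*Case $l\ge l^*$.* All paths are short, so Menger's theorem applies.

*Case $f\le1$.* There is a short path $P$ from $X$ to $i$, which settles $f=0$. Let $f=1$, and shorten $P$ so that only its source $s$ lies in $X$. Since $\{s\}$ is not a cover, some short path $Q$ from $X$ to $i$ avoids $s$. The first node $v$ of $Q$ that lies on $P$ belongs to $S$. The initial parts of $P$ and $Q$ ending at $v$ are independent.

*Case $l\le3$.* Let $I$ be the set of in-neighbors of $i$. Form a subgraph $H$ from the edges $(u,v)$ with $v\in S$ that satisfy one of the following:

- $v=i$;
- $l\ge2$ and $u\in X$;
- $l=3$, $u\notin I$ and $v\in I$.

After its first edge, a path in $H$ from $X$ to $i$ can use only edges of the first and third kinds, and at most one of each. So it is short.

Conversely, take any short path from $X$ to $i$. Start it at its last node in $X$, and jump to $i$ from its first remaining node in $I$. This gives a path in $H$ on a subset of the original nodes. Hence a cover of the paths from $X$ to $i$ in $H$ covers all short paths from $X$ to $i$, and so has more than $f$ nodes. Menger's theorem in $H$ gives the required paths. $\blacksquare$

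## 5 Asynchronous Byzantine Consensus

### 5.1 Consensus Analysis

**Theorem 1.** Let the normal nodes of a directed graph $\mathcal G$ run the asynchronous MW-MSR algorithm with parameter $f$ and $l$-hop communication, subject to Assumption 1. Under the $f$-local Byzantine model, resilient asymptotic consensus with safety interval $\mathcal S_\tau$ is achieved if and only if $\mathcal G$ satisfies the cut condition.

In particular, $(f+1)$-strict robustness with $l$ hops is sufficient for all $f$ and $l$. It is necessary if $f\le1$, or $l\le3$, or $l\ge l^*$.

*Proof.* In view of (1) and Propositions 1 and 2, it remains to show that the cut condition is sufficient. Fix an execution.

*Safety.* A message held by $i$ at time $k$ with a value above $\overline x[k]$ has an adversary on its path. Such messages are covered by $\mathcal A\cap\mathcal N_i^{l-}$ and come first in the list of step 1, so none is retained. By symmetry, all retained values lie in $[\underline x[k],\overline x[k]]$. These intervals are therefore nested, which proves safety. Write $\overline x[k]\downarrow M$ and $\underline x[k]\uparrow m$. Agreement follows once we show that $M=m$.

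*Agreement.* Since $x_i[k+1]$ is a mean of at most $W$ values, none above $\overline x[k]$, every value $v$ retained by $i$ at time $k$ satisfies

$$
0\le \overline x[k]-v\le W\,(\overline x[k]-x_i[k+1]).
$$

This gives the following fact, and symmetrically its analogue for $m$.

> $(*)$ If $x_i[k+1]\to M$ along an infinite set of times $k$, then all values retained by $i$ at those times, including $x_i[k]$, tend to $M$.

For an infinite set $K$ of times, let $U(K)$ and $L(K)$ be the sets of normal nodes whose states tend along $K$ to $M$ and to $m$, respectively. **Choose $K$ to maximize $|U(K)|+|L(K)|$**, and write $U=U(K)$ and $L=L(K)$. For each fixed $d\ge0$, we claim that, as $k\to\infty$ in $K$,

$$
x_i[k-d]\to M\quad(i\in U),\qquad\quad \limsup x_j[k-d]<M\quad(j\in\mathcal N\setminus U). \tag{2}
$$

The first statement follows by applying $(*)$ $d$ times. Likewise $x_i[k-d]\to m$ for $i\in L$. If the second statement failed for some $j$, then $x_j$ would tend to $M$ along an infinite set of times $K'\subseteq K-d$. We would have $U(K')\supseteq U\cup\{j\}$ and $L(K')\supseteq L$, contrary to maximality.

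*The set $U$ is nonempty.* Otherwise, (2) for $d=0,\dots,\tau$ would give $\limsup_{k\in K}\overline x[k]<M$.

*The set $U$ is closed.* Let $i\in U$. For some $d\in\{1,\dots,\theta\}$, node $i$ updates at time $k-d$ for infinitely many $k\in K$. By (2) and $(*)$, the values retained in these updates tend to $M$. The values held on normal short paths from $\mathcal N\setminus U$ have the form $x_j[k-d']$ with $j\in\mathcal N\setminus U$ and $d\le d'\le d+\tau$. By (2), they eventually stay below a constant smaller than $M$.

In a late enough one of these updates, all those messages are thus present and lie below every retained value, including the state of $i$. They are therefore discarded in step 2, so their paths have a cover of size at most $f$.

By symmetry, $L$ is also nonempty and closed. The cut condition gives a node in $U\cap L$, and hence $M=m$. $\blacksquare$

### 5.2 Comparison with Earlier Proofs

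The safety step is standard, as is the inequality preceding $(*)$; see Lemma 4 in the arXiv version of Vaidya et al. (2012). The simplification lies in the agreement step, for which the earlier proofs known to us take three routes.

1. *Moving thresholds.* LeBlanc et al. (2013), Dibaji and Ishii (2017) and Yuan and Ishii (2024) define a recursive sequence of tolerances and check that it stays positive. They show that nodes cannot re-enter the associated level sets. They then apply robustness repeatedly until one set is empty.
2. *Contraction.* Vaidya et al. (2012) prove that one side of a partition propagates to the other. They carry a quantitative bound through every stage of the propagation and iterate the resulting contraction. Yuan and Ishii (2022b) obtain a contraction with relays and delays by means of moving thresholds.
3. *Matrix products.* Su and Vaidya (2017) represent synchronous updates by stochastic matrices through a case analysis. They then use reduced graphs and weak ergodicity.

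All three follow influence across the network over many updates. The proof above needs no thresholds, propagation lemma or matrices. It looks back at most $\theta+\tau$ steps, whatever the size of the network, and it applies the graph condition once, in its last line. The cover that makes $U$ closed is the one found by the algorithm itself. Unlike the contraction method, the argument gives no rate of convergence, but the theorem of Yuan and Ishii (2024) asserts none.

Limit arguments in the spirit of LaSalle's invariance principle are familiar in fault-free consensus (Moreau, 2005; Lorenz and Lorenz, 2010; Haskovec, 2014), and our proof belongs to that tradition. To apply a general result such as that of Lorenz and Lorenz, one would first have to show that a block of updates strictly shrinks the range of the states. That is the propagation step, which the maximal choice of $K$ avoids.

## 6 An Example Separating the Two Conditions

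The necessity argument in Section 4 of Yuan and Ishii (2024) passes from at most $f$ independent short paths to a cover of size at most $f$. Lovász et al. (1978) showed that this inference can fail for a given pair of endpoints. Bonomi et al. (2019) discuss the same gap for reliable broadcast. We embed an obstruction of this kind in a network so that it separates the two global conditions.

**Proposition 3.** For every $f\ge2$ and $l\ge4$, there is a directed graph that satisfies the cut condition but is not $(f+1)$-strictly robust with $l$ hops. By Theorem 1, the MW-MSR algorithm achieves resilient asymptotic consensus on it under Assumption 1.

*Proof.* The node set has three disjoint parts.

- The core $C$ is a complete directed graph on $3f+1$ nodes. It contains disjoint sets $F$, $Z$ and $\{u,q\}$ of sizes $f$, $f-1$ and $2$.
- The set $B$ consists of nodes $v,w,a,b$ and the $l-3$ interior nodes of a path $(q,\dots,v)$ with $l-2$ edges. Besides the edges of this path, we include $(u,v)$, $(u,w)$, $(v,w)$, $(v,a)$ and $(a,b)$.
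- The layers $D_1,\dots,D_l$ have $f+1$ nodes each.

Write $X\to Y$ for the set of all edges from $X$ to $Y$. The remaining edges are

$$
Z\cup\{w,b\}\to D_1\to D_2\to\cdots\to D_l\to B,\qquad F\to\mathcal V\setminus C .
$$

*The graph is not strictly robust.* Take $\mathcal A=F$, $S_1=C\setminus F$ and $S_2=\mathcal V\setminus C$. No edge enters $C$, so no path leads from $S_2$ to $S_1$.

Now consider independent normal short paths from $S_1$ to a node $i\in S_2$. Shorten them so that only their sources lie in $C$. These sources belong to $Z\cup\{u,q\}$. None of the paths uses an edge from $D_l$ to $B$, since reaching $D_l$ takes at least $l$ edges.

If $i\in B$, every source is therefore $u$ or $q$, and there are at most $2\le f$ paths. If $i$ lies in a layer, a path from $u$ or $q$ enters $D_1$ after one of

$$
(u,w),\qquad (u,v,w),\qquad (u,v,a,b),\qquad (q,\dots,v,w).
$$

The only other candidate, $(q,\dots,v,a,b)$, already has $l$ edges. Each of the four contains at least two of $u,v,w$, so any two of them meet. Hence at most one path starts at $u$ or $q$, and there are at most $1+|Z|=f$ paths in all.

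*The cut condition holds.* Let $\mathcal A$ be any $f$-local set, and let $S$ be a nonempty closed set. For $i\in S$, add $\mathcal A\cap\mathcal N_i^{l-}$ to the cover in Definition 3. This shows that

$$
\text{the short paths from }\mathcal V\setminus S\text{ to }i\text{ have a cover of size at most }2f. \tag{3}
$$

Suppose that $S\cap C=\emptyset$, and let $i\in D_1$. A cover of the short paths from $C$ to $i$ contains the $2f-1$ in-neighbors in $F\cup Z$. It needs two more nodes for the short paths

$$
(u,w,i),\qquad (u,v,a,b,i),\qquad (q,\dots,v,w,i),
$$

since they avoid $F\cup Z$ and only $i$ lies on all three. By (3), $S$ misses $D_1$.

Also by (3), no node of $S$ has $2f+1$ in-neighbors outside $S$. Each node of $D_2$ has the $2f+1$ in-neighbors $F\cup D_1$, so $S$ misses $D_2$. In the same way it misses $D_3,\dots,D_l$ and then $B$. Thus $S$ is empty, a contradiction.

So $S$ contains a node of $C$. Since $C$ is complete, closedness at this node forces $S$ to contain all but at most $f$ of the normal nodes of $C$. Every node of $C$ reaches every other node of the graph within two hops, so $f$-locality gives $|\mathcal A\cap C|\le f$. Hence $C$ has at least $2f+1$ normal nodes, and any two nonempty closed sets intersect. $\blacksquare$

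## 7 Conclusion

With bounded delays and bounded times between updates, the MW-MSR algorithm tolerates $f$-local Byzantine attacks exactly when no $f$-local adversary set admits two disjoint nonempty closed sets. Two such sets can be held apart forever. Conversely, any execution that fails to agree exhibits two such sets along a maximal subsequence. This gives a short proof that strict robustness is sufficient for all $f$ and $l$. Strict robustness is necessary on all directed graphs precisely when $f\le1$ or $l\le3$.
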